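# A Short Proof of the Mean Operator Bound for Learning from Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

Several unlabeled samples are given, each a known mixture of the same classes. How accurately do they determine the mean operator of a test set? Quadrianto, Smola, Caetano and Le (2008) answered this for nonnegative product kernels bounded by one and mixing matrices of full column rank. We give a short, self-contained proof of their main theorem. It rests on a one-step recursion for the exponential of a squared norm, and needs no Rademacher averages, bounded differences inequality or union bound. Under the same hypotheses, it improves their factor $2+\sqrt{\log((n+1)/\delta)}$, for $n$ samples and failure probability $\delta$, to $1+\sqrt{\log(1/\delta)}$.

## 1 Introduction

Suppose that a hospital releases patient records from several wards. It withholds the individual diagnoses but reports how frequent each diagnosis is in each ward. Can one still train a diagnostic classifier? Quadrianto et al. (2008) showed that one can, provided that patients with the same diagnosis look alike across wards and that the wards have sufficiently different frequencies. An exponential model uses the labels only through one vector, the *mean operator*, and this vector can be estimated from the ward averages by linear algebra.

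Their main guarantee, Theorem 4 of that paper, bounds the error of this estimate. Its proof quotes a uniform convergence theorem in Banach spaces and a bound on Rademacher averages. The simplest alternative we know is to compute a second moment and apply McDiarmid's inequality. Both routes first bound the expected norm of each sampling error, then prove that the norm concentrates around its expectation, and finally take a union bound over the samples.

In this paper we work with the *squared* norm, which can simply be expanded. Adding one observation changes it by a linear term and a term bounded by one. A single recursion then does the work of both the expectation bound and the concentration bound. The whole proof is Lemma 1 and Theorem 2, together with two elementary inequalities that we prove as well.

**Problem Formulation** Let $\mathcal Y$ be a finite set of labels with class distributions $p(x|y)$. For $i=1,\dots,n$, the calibration set $X_i$ consists of $m_i$ iid draws from

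$$p(x|i)=\sum_y\pi_{iy}\,p(x|y).$$

The matrix $\pi$ is known and has full column rank. We write $\pi^+=(\pi^\top\pi)^{-1}\pi^\top$, which equals $\pi^{-1}$ when $n=|\mathcal Y|$. The test set $X$ and its hidden labels form $m$ iid draws $(x_j,y_j)$ from $p(y)p(x|y)$, where $p(y)$ is known. We assume no independence *between* the sets. In particular, $X$ may be one of the $X_i$.

## 2 Mean Operators

### 2.1 Exponential Families

Let $\psi(x)$ and $\varphi(y)$ be measurable feature maps into real separable Hilbert spaces, with kernels $k(x,x')$ and $k(y,y')$. The map $\phi(x,y)=\psi(x)\otimes\varphi(y)$ has kernel $k(x,x')k(y,y')$. In the model $p(y|x,\theta)\propto\exp\langle\phi(x,y),\theta\rangle$, the likelihood of the test set depends on its labels only through the mean operator $\mu_{XY}$ of Table 1.

*Table 1. Notation, following Quadrianto et al. (2008)*

| Sample average | Its expectation |
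|---|---|
| $\mu_{XY}=\frac1m\sum_j\phi(x_j,y_j)$ (unknown) | $\mu_{xy}=\sum_y p(y)\,\mu_x^{\rm class}[y]\otimes\varphi(y)$ |
| $\mu_X^{\rm set}[i]=\frac1{m_i}\sum_{x\in X_i}\psi(x)$ (known) | $\mu_x^{\rm set}[i]=\sum_y\pi_{iy}\,\mu_x^{\rm class}[y]$ |

Here $\mu_x^{\rm class}[y]=\mathbf E_{x\sim p(x|y)}\psi(x)$.

### 2.2 Estimating the Mean Operator

Set $v_i=\sum_y p(y)\,\pi^+_{yi}\,\varphi(y)$. Since $\pi^+\pi=I$, we have $\mu_x^{\rm class}=\pi^+\mu_x^{\rm set}$. This gives the first formula below. The second is the estimator of Quadrianto et al.

$$\mu_{xy}=\sum_i\mu_x^{\rm set}[i]\otimes v_i,\qquad \hat\mu_{XY}:=\sum_i\mu_X^{\rm set}[i]\otimes v_i. \tag{1}$$

With $K^{y,p}_{y,y'}=p(y)p(y')k(y,y')$, the Gram matrix of the $v_i$ is

$$A_{ij}:=\langle v_i,v_j\rangle=\big[(\pi^+)^\top K^{y,p}\,\pi^+\big]_{ij}.$$

## 3 Convergence Bounds

We first bound the error of one empirical mean, and then pass to $\hat\mu_{XY}$ by convexity. Two standard facts are needed.

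First, for vectors $a,b$ and numbers $\alpha,\beta>0$,

$$\frac{\|a-b\|^2}{\alpha+\beta}\le\frac{\|a\|^2}{\alpha}+\frac{\|b\|^2}{\beta}. \tag{2}$$

The two sides differ by $\|\beta a+\alpha b\|^2/(\alpha\beta(\alpha+\beta))$.

Second, if a real random variable $W$ has mean zero and lies in an interval of length $\ell$, then

$$\log\mathbf E\,e^{W}\le\ell^2/8. \tag{3}$$

This is Hoeffding's lemma (Hoeffding, 1963). To prove it, note that $\log\mathbf E\,e^{tW}$ and its derivative vanish at $t=0$. Its second derivative is the variance of $W$ under the law reweighted by $e^{tW}$. This is at most $\ell^2/4$, since $W$ stays within $\ell/2$ of the midpoint. Integrating twice gives (3).

### 3.1 Convergence of Empirical Means

**Lemma 1** *Let $C$ be a subset of a Hilbert space with $0\le\langle z,z'\rangle\le1$ for all $z,z'\in C$. Let $Z_1,\dots,Z_m$ be independent random vectors in $C$, and let $S_j=\sum_{l\le j}(Z_l-\mathbf EZ_l)$. Then*

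$$\mathbf E\exp\big(\lambda\|S_m\|^2/m\big)\le\frac1{1-\lambda}\qquad\text{for all }0<\lambda<1.$$

**Proof** Let $Z$ be a random vector in $C$ with mean $\mu$. Fix a vector $a$ and a number $s>1$. Expanding the square gives

$$\|a+Z-\mu\|^2=\|Z\|^2+\|a\|^2-\|\mu\|^2+2\langle a-\mu,\,Z-\mu\rangle .$$

Here $\|Z\|^2\le1$. Any two points of $C$ are at distance at most $\sqrt2$, so the last term, which has mean zero, lies in an interval of length $2\sqrt2\,\|a-\mu\|$. Divide by $s$ and apply (3). Then apply (2) with $(\alpha,\beta)=(s-1,1)$:

$$\log\mathbf E\,e^{\|a+Z-\mu\|^2/s}\le\frac1s\Big[1+\|a\|^2-\|\mu\|^2+\frac{\|a-\mu\|^2}{s}\Big]\le\frac1s\Big[1+\|a\|^2+\frac{\|a\|^2}{s-1}\Big]=\frac1s+\frac{\|a\|^2}{s-1}.$$

Since $e^{1/s}\le s/(s-1)$, we obtain

$$\mathbf E\,e^{\|a+Z-\mu\|^2/s}\le\frac s{s-1}\,e^{\|a\|^2/(s-1)}. \tag{4}$$

Now take $s=m/\lambda>m$ and integrate out $Z_m,Z_{m-1},\dots,Z_1$ in turn, using (4) with $a=S_{m-1},S_{m-2},\dots,0$. The factors telescope:

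$$\mathbf E\,e^{\|S_m\|^2/s}\le\frac s{s-1}\,\mathbf E\,e^{\|S_{m-1}\|^2/(s-1)}\le\dots\le\frac s{s-m}=\frac1{1-\lambda}.\qquad\blacksquare$$

### 3.2 The Main Bound

**Theorem 2** *In the setting of Section 1, assume that $k(x,x')k(y,y')\ge0$, $k(x,x)\le1$ and $k(y,y)\le1$ for all arguments. Then for every $0<\delta<1$, with probability at least $1-\delta$,*

$$\|\hat\mu_{XY}-\mu_{XY}\|\le\Big[1+\sqrt{\log(1/\delta)}\Big]\Big[m^{-\frac12}+\Big(\sum_{i,j}m_i^{-\frac12}m_j^{-\frac12}\,|A_{ij}|\Big)^{\frac12}\Big].$$

Theorem 4 of Quadrianto et al. (2008) is this statement for $n=|\mathcal Y|$, with the larger first factor $2+\sqrt{\log((n+1)/\delta)}$.

**Proof** If $\varphi\equiv0$ there is nothing to prove. Otherwise, choosing $y=y'$ with $k(y,y)>0$ shows that $k(x,x')\ge0$. By Cauchy–Schwarz, the values of $\psi$ then have inner products in $[0,1]$, and so do the values of $\phi$. Define

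$$\epsilon_0=\mu_{XY}-\mu_{xy},\quad T_0=\sqrt m\,\|\epsilon_0\|,\qquad \epsilon_i=\mu_X^{\rm set}[i]-\mu_x^{\rm set}[i],\quad T_i=\sqrt{m_i}\,\|\epsilon_i\|.$$

Lemma 1 gives $\mathbf E\,e^{\lambda T_i^2}\le1/(1-\lambda)$ for $i=0,\dots,n$.

Let $w_{ij}=(m_im_j)^{-1/2}|A_{ij}|$ for $1\le i,j\le n$, and write the second factor in the theorem as $\alpha+\beta$, where $\alpha=m^{-1/2}$ and $\beta^2=\sum_{i,j}w_{ij}$. By (1), the symmetry of $w$, and $2T_iT_j\le T_i^2+T_j^2$,

$$\|\hat\mu_{XY}-\mu_{xy}\|^2=\sum_{i,j}A_{ij}\langle\epsilon_i,\epsilon_j\rangle\le\sum_{i,j}w_{ij}T_iT_j\le\sum_{i,j}w_{ij}T_i^2 .$$

Hence, by (2), the ratio $T=\|\hat\mu_{XY}-\mu_{XY}\|/(\alpha+\beta)$ satisfies

$$T^2\le\frac{\alpha\,T_0^2+\beta^{-1}\sum_{i,j}w_{ij}T_i^2}{\alpha+\beta}.$$

(If $\beta=0$, then simply $T=T_0$.) The right side is a convex combination of $T_0^2,\dots,T_n^2$. By convexity of the exponential, $\mathbf E\,e^{\lambda T^2}\le1/(1-\lambda)$, whatever the dependence between the sets. For $u>0$, Markov's inequality with $\lambda=u/(1+u)$ yields

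$$\Pr(T>1+u)\le(1+u)\,e^{-u(1+u)}\le e^{-u^2}. \tag{5}$$

Take $u=\sqrt{\log(1/\delta)}$. $\blacksquare$

### 3.3 Special Cases

The proof of the main theorem is complete. The same recursion covers two further situations.

**Independent sets** When the sets are independent, the total error is itself a sum of independent vectors. The convexity step is then unnecessary, and the off-diagonal entries of $A$ disappear.

**Corollary 3** *In the setting of Theorem 2, assume also that the labeled test set and $X_1,\dots,X_n$ are mutually independent. Let $\sigma^2=1/m+\sum_iA_{ii}/m_i$. With probability at least $1-\delta$,*

$$\|\hat\mu_{XY}-\mu_{XY}\|\le\big[1+\sqrt{\log(1/\delta)}\big]\,\sigma .$$

**Proof** If the values of $Z$ have inner products in $[0,c]$, then rescaling shows that (4) holds for $s>c$ with $s-c$ in place of $s-1$. By (1), the error has mean zero. It is the sum of the independent vectors $-\phi(x_j,y_j)/m$, for which $c=m^{-2}$, and $\psi(x)\otimes v_i/m_i$ with $x\in X_i$, for which $c=A_{ii}m_i^{-2}$. These constants add up to $\sigma^2$. Telescoping from $s=\sigma^2/\lambda$ shows that $T=\|\hat\mu_{XY}-\mu_{XY}\|/\sigma$ satisfies $\mathbf E\,e^{\lambda T^2}\le1/(1-\lambda)$, so (5) applies. $\blacksquare$

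**Binary classification** Let $\phi(x,y)=y\psi(x)$ with $y=\pm1$. Suppose that $X_1$ contains only positive examples, and that the positive part $X_+$ of $X_2=X$ has known size $m_+=\rho m\ge1$. The estimator is then $\hat\mu_{XY}=2\rho\,\mu_X^{\rm set}[1]-\mu_X^{\rm set}[2]$. The next bound sharpens Theorem 5 of Quadrianto et al. (2008).

**Corollary 4** *Assume that $0\le k(x,x')\le1$, and that each of $X_1$ and $X_+$ is an iid sample from $p(x|y=1)$. With probability at least $1-\delta$,*

$$\|\hat\mu_{XY}-\mu_{XY}\|\le2\rho\big[1+\sqrt{\log(1/\delta)}\big]\big[m_1^{-1/2}+m_+^{-1/2}\big].$$

**Proof** As Quadrianto et al. observed, the negative examples cancel. This leaves $\hat\mu_{XY}-\mu_{XY}=2\rho(\epsilon_1-\epsilon_+)$, where $\epsilon_1$ and $\epsilon_+$ are the errors of the averages of $\psi$ over $X_1$ and $X_+$. Take $\alpha=m_1^{-1/2}$ and $\beta=m_+^{-1/2}$. By (2), $\|\epsilon_1-\epsilon_+\|^2/(\alpha+\beta)^2$ is at most a convex combination of $m_1\|\epsilon_1\|^2$ and $m_+\|\epsilon_+\|^2$. Conclude by Lemma 1, convexity and (5). $\blacksquare$

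## 4 Extensions

**Exact proportions** Lemma 1 does not require identical distributions. Theorem 2 therefore also holds when the labels are fixed, with frequencies exactly $\pi_{iy}$ and $p(y)$, and the observations within each set are drawn independently from their class distributions. The expectations in Table 1 are unchanged.

**Kernels of either sign** If $\|z\|,\|z'\|\le1$, the vectors $(z,1)/\sqrt2$ and $(z',1)/\sqrt2$ have inner product in $[0,1]$. This embedding divides the norm of a centered sum by $\sqrt2$. Theorem 2 thus remains true without the sign condition on the kernel, if its right side is multiplied by $\sqrt2$.

## 5 Related Work and Alternatives

**Uniform convergence** The estimator and the expansion of its error in terms of $A$ are due to Quadrianto et al. (2008). They bound each empirical mean using results of Altun and Smola (2006) and Bartlett and Mendelson (2002). The standard proof of that bound combines symmetrization with the inequality of McDiarmid (1989).

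**Bounded differences** In a Hilbert space, a second moment computation can replace symmetrization; see Bach (2009, Proposition 12) and Tolstikhin et al. (2017, Proposition A.1). For a nonnegative kernel, that argument already gives the tail bound (5) for a single sample, so we claim no novelty for that bound. The argument is short if McDiarmid's inequality is quoted, but that inequality is then supplying all of the concentration. Table 2 compares the three routes when each is proved from first principles. Ours keeps the steps needed for the scalar Hoeffding inequality and replaces the next three rows by an expanded square and (2).

*Table 2. Ingredients of the three proofs*

| Ingredient | Original proof | Second moment and McDiarmid | This paper |
|---|---|---|---|
| Hoeffding's lemma, iteration, Markov's inequality | yes | yes | yes |
| Doob martingale of the norm and the ranges of its increments | yes | yes | no |
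| Separate bound on the expected norm | yes | yes | no |
| Symmetrization and Rademacher averages | yes | no | no |
| Combining the sets | union bound | union bound | convexity |

**Vector martingales** Pinelis (1994) iterates the potential $\cosh(\lambda\|S\|)$, while Kallenberg and Sztencel (1991) and Hayes (2005) reduce to martingales in the plane. The resulting Hoeffding-type bounds depend on the norms of the centered increments, which here can approach $\sqrt2$. They give tails of order $e^{-t^2/4}$ at leading exponential order, whereas the theorem requires $e^{-t^2}$.

**Recursions for squared norms** The closest earlier technique we know is that of Harvey et al. (2019). In their analysis of stochastic gradient descent, they bound the moment generating function of a process satisfying $U_{t+1}\le\alpha_tU_t+\beta_tw_t\sqrt{U_t}+\gamma_t$, with bounded centered noise $w_t$, by a recursion in its parameter. They also treat weighted sums of the $U_t$. Their theorem, applied to $\|S_t\|^2/t$, loses constant factors that matter here.

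Gaussian potentials also appear in online learning (McMahan and Orabona, 2014) and in self-normalized inequalities (de la Peña et al., 2004). A bound of the same shape as Lemma 1 holds for the empirical relative entropy of a multinomial (Agrawal, 2020). Using convexity to average dependent sums goes back to Hoeffding (1963, Section 5). Our contribution is the inequality (4), in which the terms $\|\mu\|^2$ cancel and the constants telescope exactly, and the resulting proof of Theorem 2. We know of no earlier statement of Lemma 1 in this form.

## 6 Conclusion

For nonnegative product kernels bounded by one, the mean operator bound follows from expanding a square, applying Hoeffding's lemma, and telescoping. The argument allows any dependence between the sets and any mixing matrix of full column rank. It also shows that the confidence factor need not grow with the number of sets.

## References

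Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66.

Altun, Y., & Smola, A. (2006). Unifying divergence minimization and statistical inference via convex duality. *COLT*, 139–153.

Bach, F. (2009). High-dimensional non-linear variable selection through hierarchical kernel learning. arXiv:0909.0844.

Bartlett, P. L., & Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3.

de la Peña, V. H., Klass, M. J., & Lai, T. L. (2004). Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32.

Harvey, N. J. A., Liaw, C., Plan, Y., & Randhawa, S. (2019). Tight analyses for non-smooth stochastic gradient descent. *COLT*. arXiv:1812.05217.

Hayes, T. P. (2005). A large-deviation inequality for vector-valued martingales. Manuscript.

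Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*, 58, 13–30.

Kallenberg, O., & Sztencel, R. (1991). Some dimension-free features of vector-valued martingales. *Probability Theory and Related Fields*, 88.

McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*, 148–188.

McMahan, H. B., & Orabona, F. (2014). Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. *COLT*. arXiv:1403.0628.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22.

Quadrianto, N., Smola, A. J., Caetano, T. S., & Le, Q. V. (2008). Estimating labels from label proportions. *ICML*. Extended version: *JMLR*, 10 (2009), 2349–2374. Theorem numbers refer to the ICML version.

Tolstikhin, I., Sriperumbudur, B. K., & Muandet, K. (2017). Minimax estimation of kernel mean embeddings. *JMLR*, 18. arXiv:1602.04361.
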